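# Single-Sensor Localization of Arbitrarily Many Forced Oscillations in Generic Stochastic Swing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for locating forced oscillations (FOs) that rest on left invertibility need at least as many sensors as sources. We show that this requirement disappears for the nonlinear swing equations with ambient noise. We assume a connected, damped network with known parameters, white ambient noise at the measured machine, and no exactly coherent group of machines. The last condition holds for almost all inertias. One noisy angle record, sampled fast enough, then determines the power of every source, even if all machines are sources. For inputs with bounded derivatives of all orders, a record of length $N$ gives error $O(N^{-1/(2+\kappa)})$ for every $\kappa>0$. The exponent $1/2$ cannot be exceeded even if the whole state is measured. For inputs that are only bounded, and that vanish at the measured machine, we obtain a polynomial rate. In both cases, sources above a fixed power level are located with failure probability exponentially small in $N$. No sparsity, mutual incoherence, or probing signal is needed. The constants depend on the network and may be very large.**

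***Index Terms*—Forced oscillations, source location, swing equations, left invertibility, ambient noise.**

## I. Introduction

How many phasor measurement units (PMUs) are needed to locate the sources of FOs with unknown waveforms? Anguluri, Sankar, and Kosut [1] study this problem for a linearized model with an unknown initial state. Their group LASSO guarantee requires few sources, mutual incoherence, inputs above a noise-dependent level, and a rank condition related to left invertibility [2]. The rank condition forces the sensors to outnumber the sources.

Within the linear model, a better estimator cannot remove the need for several sensors. One scalar channel cannot locate even one steady sinusoid [3, Cor. 1]. We prove that this obstruction comes from the linearization. If the model retains both the sinusoidal coupling and the ambient noise, then one scalar channel suffices for any number of sources.

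Related work:

- *Energy and likelihood methods.* These use terminal measurements at candidate units [4], or fit a stochastic linear model to measurements from many buses [5].
- *System inversion.* Unknown inputs are classically recovered by differentiating the outputs [2], [6], [7]. This approach underlies the theories of attack identification [8], sparse error localization [9], and unknown input observability [10]. It cannot recover more independent inputs than there are outputs.
- *Nonlinearity and excitation.* Liimatainen and Lin [11] show that nonlinearity can restore uniqueness in an elliptic inverse source problem. Their data come from an open set of controlled boundary experiments with one fixed source. Dynamic watermarking [12] detects attacks by injecting known noise. We use one passive record, in which the sources need not repeat and the noise is not measured.
- *Stochastic observability.* Van Handel [13] describes the observable functions of a hidden Markov model, without unknown inputs, through expectations of products of observations. We start from that description. Commutators of the generator with the output also appear in the estimation algebra of nonlinear filtering [14].

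Our proof also borrows the symmetric product of geometric mechanics [15]. Our notion of coherence is a phase-shifted version of external equitable partitions [16].

This paper makes four contributions. The first three assume known parameters and Assumption III.1 below.

1) We locate any number of sources from one noisy angle. The inputs may be smooth and act anywhere, or merely bounded and act anywhere except at the sensor. Different sources may have identical waveforms.
2) For smooth inputs, we estimate all source powers with a rate exponent arbitrarily close to the limit for full state measurement. For both input classes, we estimate the waveforms when they are close to a dictionary of moderate size.
3) We introduce a counterpart of system inversion that acts on differential operators. We show that, starting from one output, it produces every state and every input of the swing network.
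4) We show that the conclusion fails without the nonlinearity, without the ambient noise, or when a network symmetry fixes the sensor.

To our knowledge, these are the first consistency guarantees for locating more sources than sensors with no parametric, spectral, or independence model for the waveforms.

Section II gives the model and the estimator. Section III states the main theorems. Section IV explains the mechanism and its limits, and Section V concludes. The proofs are in the Appendix.

## II. Problem Setup and Preliminary Notions

### A. Nonlinear Dynamics and Measurement Model

Consider $n$ machines with angles $\theta_k$, speed deviations $v_k$, and state $x=(\theta,v)$. After division by the inertias $M_k$, the swing equations read

$$
\begin{aligned}
d\theta_k&=v_k\,dt,\\
dv_k&=\big(F_k(\theta)-\gamma_kv_k+u_k(t)\big)dt+s_k\,dW_k,\\
F_k(\theta)&=P_k+\sum_{j\ne k}\operatorname{Im}\big(c_{kj}e^{i(\theta_j-\theta_k)}\big).
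\end{aligned}\tag{1}
$$

Here $c_{kj}=K_{kj}e^{i\varphi_{kj}}/M_k$, where $K_{kj}=K_{jk}$ is positive for neighboring machines and zero otherwise. The arbitrary phases $\varphi_{kj}$ account for losses. The $W_k$ are independent standard Brownian motions, and $s_k\ge0$. The FO inputs $u_k$ are unknown. The initial state is also unknown, apart from a bound $|v(0)|\le V$. We do not assume that the network stays near an equilibrium.

A single sensor at machine $p$, with sampling period $h$, reports

$$
y[l]=\theta_p(lh)+e[l],\qquad e[l]\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2). \tag{2}
$$

The errors are independent of $W$. All parameters in (1) and (2) are known.

### B. Input Classes and Moment Estimator

Fix any $\Delta>0$ and divide the record into blocks $[b\Delta,(b+1)\Delta)$, $b=0,\dots,N-1$. We always take $\Delta/h$ to be an integer.

Let $(\mathcal F_b)$ be a filtration such that $\mathcal F_b$ contains the initial state and all noise before time $b\Delta$. The subsequent Brownian increments and measurement errors are independent of $\mathcal F_b$. We require the input on block $b$ to be $\mathcal F_b$-measurable. This covers all deterministic inputs. It also covers an adversary who sees the entire state and reacts with delay $\Delta$.

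We consider two input classes.

- **(U1) Smooth inputs.** On each block $u$ is smooth, with $|u_k^{(r)}|\le U_r$ for all $k$ and all $r\ge0$. The bounds $U_r$ are arbitrary positive numbers. We set $u_k[b]=u_k(b\Delta)$.
- **(U2) Bounded inputs.** The input is measurable, $|u_k|\le U_0$, and $u_p\equiv0$. We let $u_k[b]$ be the average of $u_k$ over block $b$.

Let $\mathbf u_k=(u_k[0],\dots,u_k[N-1])$. The source set is $S=\{k:\mathbf u_k\neq\mathbf 0\}$, and the power of source $k$ is $\rho_k=\|\mathbf u_k\|_2^2/N$.

The phasor $z[l]=\exp(\sigma^2/2+iy[l])$ is bounded. Given the trajectory up to time $lh$, its mean is $e^{i\theta_p(lh)}$. We will construct real statistics $H_k[b]$ and $Q_k[b]$ that are polynomials in the phasors of block $b$ and their conjugates. The same polynomials are used in every block. For an accuracy $\varepsilon$, define

$$
\widehat\rho_k=\frac1N\sum_bQ_k[b],\qquad \widehat S=\{k:\widehat\rho_k>\varepsilon\}. \tag{3}
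$$

For a fixed network and accuracy, evaluating (3) takes time linear in $N$. Given a finite dictionary $\mathcal U\subset[-U_0,U_0]^N$, we also define

$$
\widehat{\mathbf u}_k\in\arg\min_{\phi\in\mathcal U}\sum_b\big(\phi[b]-H_k[b]\big)^2. \tag{4}
$$

## III. Input Recovery: Location Selection and Estimation Consistency

A *coherent pattern rooted at $p$* consists of disjoint nonempty sets of machines, called cells, and offsets $\psi\in\mathbb R^n$, with the following properties.

- One cell is $\{p\}$.
- The damping $\gamma_k$ is constant on each cell.
- For each cell $C$, the function
$$
k\mapsto\sum_{j\in C}c_{kj}e^{i(\psi_j-\psi_k)},\qquad k\notin C, \tag{5}
$$
is constant on every other cell and vanishes at machines that lie in no cell.

**Assumption III.1.** ***(Excitation and absence of exact coherence)***

*(A1) The network is connected, $\gamma_k>0$ for all $k$, and $s_p>0$.*

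*(A2) In every coherent pattern rooted at $p$, all cells are singletons.*

Condition (A2) holds if, for each $j$, the numbers $K_{kj}/M_k$ are distinct over the neighbors $k$ of $j$. To see this, suppose that $\{j\}$ is a cell. By (5), each neighbor $k$ lies in a cell, and every member $l$ of that cell has $|c_{lj}|=|c_{kj}|$. The cell is therefore $\{k\}$, and induction from $p$ finishes the argument. Thus, for any connected graph and any line parameters, (A2) holds for almost all inertias and for every sensor location.

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the network, $\sigma$, $\Delta$, $V$, the input bounds, and $\kappa$. They do not depend on $N$, $\varepsilon$, the input, or the initial state.

**Theorem III.2.** ***(Location recovery)*** *Assume (A1) and (A2). For class (U1), the following holds for every $\kappa>0$. For class (U2), it holds for some $\kappa>0$ that depends only on the network and $p$.*

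*For every $\varepsilon\in(0,1)$, there are a sampling period $h\ge c\varepsilon^\kappa$ and statistics $Q_k$ such that, for all $N$,*

$$
\mathbb P\Big(\max_k|\widehat\rho_k-\rho_k|>\varepsilon\Big)\le C\exp(-c\,\varepsilon^{2+\kappa}N). \tag{6}
$$

*Outside this event, the estimate (3) has two properties.*

1) *(No false inclusion) $\widehat S\subseteq S$.*
2) *(No false exclusion) $\widehat S$ contains every $k$ with $\rho_k>2\varepsilon$. Hence $\widehat S=S$ if every source has power above $2\varepsilon$.*

**Theorem III.3.** ***($\ell_2$-error bound)*** *In the setting of Theorem III.2, and with the same $h$, there are statistics $H_k$ for which the estimate (4) satisfies*

$$
\frac1N\|\widehat{\mathbf u}_k-\mathbf u_k\|_2^2\le\min_{\phi\in\mathcal U}\frac1N\|\phi-\mathbf u_k\|_2^2+4\varepsilon\quad\text{for all }k,
$$

*with probability at least $1-C|\mathcal U|\exp(-c\,\varepsilon^{2+\kappa}N)$.*

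Neither theorem restricts the number of sources or the signal-to-noise ratio. For smooth inputs, (6) gives error $O(N^{-1/(2+\kappa)})$ at any fixed confidence level.

As an example of Theorem III.3, suppose that each input in (U1) is a sum of $r$ sinusoids with amplitudes at most $U_0/r$. The frequencies are unknown and may coincide across sources. A grid of amplitudes, phases, and frequencies gives approximation error at most $\varepsilon$ with $\log|\mathcal U|=O(r\log(N/\varepsilon))$. Taking $\varepsilon=(N^{-1}\log^2N)^{1/(2+\kappa)}$ shows that all $n$ waveforms are estimated consistently.

## IV. Input Recovery Without Left Invertibility

Both theorems follow from one fact: the sensor can imitate a noisy, almost unbiased meter on every input.

**Proposition IV.1.** ***(Virtual meters)*** *Assume (A1) and (A2), and let $\kappa$ be as in Theorem III.2. There is a $q\ge1$ with the following property. For every $\delta\in(0,1)$, there are $h\ge c\delta^\kappa$ and statistics with $|H_k|,|Q_k|\le C\delta^{-\kappa/2}$ such that*

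$$
\big|\mathbb E[H_k[b]\mid\mathcal F_b]-u_k[b]\big|+\big|\mathbb E[Q_k[b]\mid\mathcal F_b]-u_k[b]^2\big|\le C\delta\,(1+|v(b\Delta)|)^q. \tag{7}
$$

We now describe the mechanism. Write $\partial_k=\partial/\partial\theta_k$ and $D_k=\partial/\partial v_k$, and let $\nabla$ be the gradient in $\theta$. Identify a function with the operator that multiplies by it, and let $[X,Y]=XY-YX$. The generator of (1) is $\mathcal L+u\cdot D$, where

$$
\mathcal L=\sum_k\Big(v_k\partial_k+(F_k-\gamma_kv_k)D_k+\tfrac12s_k^2D_k^2\Big).
$$

Inside a moment of the data, a statistic of a short window acts as an operator. Multiplying statistics of consecutive windows multiplies their operators. Differencing a statistic in time takes a commutator with the generator. The first two commutators are

$$
\begin{aligned}
[\mathcal L+u\cdot D,\;e^{i\theta_k}]&=iv_ke^{i\theta_k},\\
[\mathcal L+u\cdot D,\;v_k]&=F_k-\gamma_kv_k+u_k+s_k^2D_k.
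\end{aligned}\tag{8}
$$

Without noise, this is the differentiation step of system inversion [6], [7]. It reveals only the sum $F_p+u_p$. With noise, the term $s_p^2D_p$ also appears, and the operators no longer commute. Set

$$
Z=F_p+s_p^2D_p,\qquad Z'=[\mathcal L,Z]=v\cdot\nabla F_p-s_p^2\partial_p+s_p^2\gamma_pD_p .
$$

Then $[Z,Z']=2s_p^2\,\partial_pF_p$. Because the coupling is sinusoidal,

$$
[[Z,Z'],Z']=2s_p^4\,\partial_p^2F_p=-2s_p^4(F_p-P_p). \tag{9}
$$

Adding scalars such as $u_p$ to $Z$ or $Z'$ does not change (9). The data therefore separate $F_p$ from the input, and then give access to $D_p$. That operator is the response to an impulse at machine $p$, so the ambient noise serves as a probing signal. The next result carries this access through the network.

**Proposition IV.2.** ***(Propagation)*** *Assume (A1) and (A2). Let $\mathcal A$ be a complex algebra of differential operators that is closed under complex conjugation and contains $e^{i\theta_p}$ and $D_p$. Suppose that $[\mathcal L,X]\in\mathcal A$ whenever $X\in\mathcal A$ has coefficients that depend on $\theta$ alone. Then $\mathcal A$ contains $e^{\pm i\theta_k}$ and $v_k$ for every $k$.*

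Finally, we record the limits of these results.

**Proposition IV.3.** ***(Limits)***

1) *(Rate) If $s_k>0$, then every estimator of $\rho_k$ has error at least $cN^{-1/2}$, with probability at least $1/4$, for some constant input in (U1). This holds even if the whole trajectory is observed exactly.*
2) *(Nonlinearity) Linearize (1) at an equilibrium, and let $G_j$ be the transfer function from $u_j$ to $\theta_p$. Suppose that $i\omega$ is not an eigenvalue and $G_j(i\omega)G_k(i\omega)\ne0$. Then some sinusoid at $j$ and some sinusoid at $k$, with suitable initial states, give data with the same law.*
3) *(Noise) Suppose that all $s_k=0$ and all $\gamma_k>0$. Any record produced by an input in (U1) with $u_p=0$ is also produced by an input in (U1), with possibly larger bounds $U_r$, that acts only at $p$.*
4) *(Symmetry) Suppose that a permutation of the machines preserves all parameters, fixes $p$, and maps $j$ to $k$. Then a source at $j$ and the same source at $k$, with permuted initial states, give data with the same law.*

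Part 4 shows that (A2) cannot simply be dropped. We do not claim that it is necessary for every network.

## V. Conclusion

For a generic stochastic swing network with known parameters, the number of sensors does not limit the number of sources that can be located. For smooth inputs, it does not limit the rate exponent for estimating their powers either.

These results concern the information in the data, and we do not claim that the estimator is practical. We have not tracked the constants, which may grow very rapidly with $n$ and $1/s_p$. The sampling period shrinks with the target accuracy, and the proof relies on white noise and exact parameters. The initial state is treated as a nuisance and is not estimated. How the constants improve with additional sensors remains open.

## VI. Appendix

*Additional Notation:* For a smooth function $g(\theta,v)$ that is $2\pi$-periodic in each angle, let

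$$
\|g\|_{r,q}=\max_{|\nu|\le r}\ \sup_x\ (1+|v|)^{-q}\,|\partial_x^\nu g(x)|.
$$

For a family of operators, $R=O(\delta)$ means that there is an integer $d$ such that

$$
\|Rg\|_{r,q+d}\le C_{r,q}\,\delta\,\|g\|_{r+d,q}\quad\text{for all }r,q,g.
$$

The integer $d$ and the constants must be uniform in $h$, in time, and over the input class. This definition has three consequences.

- We have $O(\delta)O(\delta')=O(\delta\delta')$.
- A differential operator with coefficients polynomial in $e^{\pm i\theta_k}$ and $v_k$ is $O(1)$.
- If $R=O(\delta)$, then $|(R1)(x)|\le C\delta(1+|v|)^d$.

For a deterministic input, let $\Phi_{t,t'}g(x)=\mathbb E[g(x(t'))\mid x(t)=x]$. Lemma VI.1 below gives the expansion of this operator.

Let $G$ be a bounded statistic of $\ell$ consecutive samples, the first taken at time $t$. Its *duration* is $\ell h$, and its operator is

$$
T_G(t)g(x)=\mathbb E\big[G\,g(x(t+\ell h))\mid x(t)=x\big].
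$$

Thus $T_G(t)1$ is the conditional mean of $G$. A single phasor has operator $e^{i\theta_p}\Phi_{t,t+h}$. The constant statistic $\mathbf 1_\eta$ of duration $\eta$ has operator $\Phi_{t,t+\eta}$.

Write $G*G'$ for $G$ multiplied by $G'$ evaluated on the samples that follow. By the Markov property and the independence of the measurement errors,

$$
T_{G*G'}(t)=T_G(t)\,T_{G'}(t+\ell h). \tag{10}
$$

*Padding* $G$ means replacing it by $G*\mathbf 1_\eta$.

### A. Proofs of Theorems III.2 and III.3

Take the statistics of Proposition IV.1, with $\delta$ chosen below. Let $B=C\delta^{-\kappa/2}$ be an upper bound on $|H_k|+|Q_k|+U_0+U_0^2$. The left side of (7) is at most $\chi(|v(b\Delta)|)$, where

$$
\chi(t)=\min\{B,\ C\delta(1+t)^q\}.
$$

This function is nondecreasing and $qB$-Lipschitz on $[0,\infty)$.

Since $F$ and $u$ are bounded and all $\gamma_k>0$, variation of constants gives $|v(b\Delta)|\le V'+|\xi_b|$. Here $V'$ is a constant and

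$$
\xi_{b,k}=s_k\int_0^{b\Delta}e^{-\gamma_k(b\Delta-t)}\,dW_k(t).
$$

The sequence $(\xi_b)$ is a stable Gaussian autoregression. It is therefore the image of a standard Gaussian vector under a linear map whose norm is bounded uniformly in $N$. It follows that

$$
f=\frac1N\sum_b\chi(V'+|\xi_b|)
$$

is a $CB/\sqrt N$-Lipschitz function of that vector. Its mean is at most $C_1\delta$ for some $C_1\ge1$.

Choose $\delta=\varepsilon/(3C_1(1+U_0))$. Gaussian concentration [17] gives

$$
\mathbb P\big((1+U_0)f>2\varepsilon/3\big)\le\exp(-cN\varepsilon^2/B^2). \tag{11}
$$

The variables $Q_k[b]-\mathbb E[Q_k[b]\mid\mathcal F_b]$ are martingale differences bounded by $2B$. By the Azuma–Hoeffding inequality [17], their average exceeds $\varepsilon/3$ in modulus with probability at most $2\exp(-cN\varepsilon^2/B^2)$. Combine this with (11), take a union bound over $k$, and use $B^2\le C\varepsilon^{-\kappa}$. This proves (6). Both selection properties then follow from (3).

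For fixed $\phi\in\mathcal U$, apply the same argument to $\phi[b]H_k[b]$. A union bound shows that, with the probability stated in Theorem III.3,

$$
|\langle\phi,H_k-\mathbf u_k\rangle|\le\varepsilon N\quad\text{for all }\phi\in\mathcal U\text{ and all }k.
$$

On this event, (4) gives, for every $\phi\in\mathcal U$,

$$
\|\widehat{\mathbf u}_k-\mathbf u_k\|_2^2\le\|\phi-\mathbf u_k\|_2^2+2\langle\widehat{\mathbf u}_k-\phi,H_k-\mathbf u_k\rangle\le\|\phi-\mathbf u_k\|_2^2+4\varepsilon N.\qquad\square
$$

### B. Proof of Proposition IV.1

Condition on $\mathcal F_b$, so that the input on the block is deterministic. All windows below lie inside this block.

For all small $h$, we construct statistics of size at most $Ch^{-\beta}$ and bias at most $Ch^a(1+|v|)^q$. This suffices: taking the largest admissible $h$ with $h^a\le\delta$ proves the proposition for every $\kappa\ge\max(1,2\beta)/a$. For (U1), we will make $a$ arbitrarily large while keeping $\beta$ fixed.

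**Part 1: Smooth inputs.**

*Step 1: Realizable operators.* Let $\mathcal D$ be the algebra of differential operators whose coefficients are polynomials in $e^{\pm i\theta_k}$, $v_k$, and the symbols $u_k^{(r)}$. Write $X(t)$ for $X\in\mathcal D$ with the symbols evaluated at time $t$. Define the derivation

$$
\dot X=[\mathcal L+u\cdot D,X]+\partial_tX,
$$

where $\partial_t$ differentiates the symbols.

A *template* is a polynomial in a fixed number of consecutive phasors and their conjugates. Each monomial has at most one factor from each sample, and its coefficient is a Laurent polynomial in $h$. By (10), Lemma VI.1, and Taylor expansion of $u$, every template satisfies

$$
T_G(t)=\sum_{r=-\beta}^{a-1}h^rX_r(t)+O(h^a)\quad\text{for every integer }a\ge1, \tag{12}
$$

with $X_r\in\mathcal D$. Here $\beta\ge0$ is fixed so that $|G|\le Ch^{-\beta}$ and no coefficient has a lower power of $h$. The $X_r$ are unique, because the derivatives of a smooth input at $t$ can be prescribed freely.

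We say that $G$ *realizes* $X$ if $X_r=0$ for $r<0$ and $X_0=X$. Let $\mathcal R$ be the set of realizable operators. It contains $1$ and $e^{\pm i\theta_p}$, and it is closed under conjugation. By (10), it is closed under products and, after padding, under linear combinations.

It is also closed under $X\mapsto\dot X$. Suppose that $G$ has length $\ell$ and realizes $X$. Both $\Phi_{t,t+h}$ and $\Phi_{t+\ell h,t+(\ell+1)h}$ equal $I+h(\mathcal L+u(t)\cdot D)+O(h^2)$. Moreover,

$$
T_G(t)=X+hX_1+O(h^2),\qquad T_G(t+h)=X+h\,\partial_tX+hX_1+O(h^2),
$$

with all symbols evaluated at $t$. By (10), the template $(\mathbf 1_h*G-G*\mathbf 1_h)/h$ realizes $\dot X$.

*Step 2: Adjoining the scalars that can be estimated.* Let $\mathcal K$ consist of the polynomials $\zeta$ in the symbols alone such that $R1=\zeta$ for some $R\in\mathcal R$.

Scalars commute with every operator in $\mathcal D$. Hence $R1=\zeta$ and $R'1=\zeta'$ imply $RR'1=\zeta\zeta'$. Also $\dot R1=\partial_t\zeta$, because the generator annihilates scalars. Thus $\mathcal K$ is an algebra closed under $\partial_t$ and conjugation.

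Let $\mathcal R^+$ be the span of the products $\zeta X$ with $\zeta\in\mathcal K$ and $X\in\mathcal R$. It is an algebra closed under conjugation and under $X\mapsto\dot X$. If $Y=\sum_j\zeta_jX_j$ and $R_j1=\zeta_j$, then $Y1=(\sum_jX_jR_j)1$. Therefore

$$
Y\in\mathcal R^+\text{ and }Y1\text{ is a polynomial in the symbols alone}\ \Longrightarrow\ Y1\in\mathcal K. \tag{13}
$$

*Step 3: Reaching every input.* By (8), $\mathcal R$ contains $v_p$ and $Z+u_p$. It also contains the derivative $Z'+u_p^{(1)}$ of the latter. Since $s_p>0$, identity (9) gives $F_p\in\mathcal R$, and so $s_p^2D_p+u_p\in\mathcal R$. Applying this operator to $1$ shows that $u_p\in\mathcal K$. Hence $D_p\in\mathcal R^+$.

If the coefficients of $X$ depend on $\theta$ alone, then $\dot X=[\mathcal L,X]$. Proposition IV.2 therefore applies to $\mathcal R^+$, which must contain every $v_k$ and $F_k$. By (8), it contains $u_k+s_k^2D_k$. By (13), $u_k\in\mathcal K$, and hence $u_k^2\in\mathcal K$.

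*Step 4: Richardson extrapolation.* Let $\zeta$ be $u_k$ or $u_k^2$. By Step 3 and (12), one fixed template $G$ has conditional mean

$$
\zeta(t)+\sum_{r=1}^{a-1}h^r(X_r(t)1)(x),
$$

up to an error of at most $Ch^a(1+|v|)^q$. This holds for every $a$, with $C$ and $q$ depending on $a$.

Let $G^{(j)}$ be the same template at sampling period $jh$, computed from every $j$-th sample. Choose real weights with $\sum_{j=1}^aw_j=1$ and $\sum_{j=1}^aw_jj^r=0$ for $1\le r<a$. They exist because the Vandermonde matrix is invertible.

For small $h$, the statistic $\operatorname{Re}\sum_jw_jG^{(j)}$ started at $t=b\Delta$ fits in the block. Its bias is at most $Ch^a(1+|v|)^q$. Its size is at most $Ch^{-\beta}$, with $\beta$ independent of $a$. The two choices of $\zeta$ give $H_k$ and $Q_k$.

**Part 2: Bounded inputs.**

The input can no longer be expanded, so we separate time scales instead. Call an input-independent operator $X\in\mathcal D$ *attainable* if there are $\alpha\in(0,1]$ and $\beta$ with the following property. For every small $h$, some polynomial statistic $G$ has duration $\tau\le Ch^\alpha$, size $|G|\le Ch^{-\beta}$, and

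$$
T_G(t)=X+O(h^\alpha).
$$

The exponent $\alpha$ can always be decreased. By (10) and padding, the attainable operators form an algebra. It contains $e^{\pm i\theta_p}$ and is closed under conjugation.

Given such a $G$, choose a multiple $\eta$ of $h$ in $[h^{\alpha/2},2h^{\alpha/2}]$, and set

$$
G^\circ=(\mathbf 1_\eta*G-G*\mathbf 1_\eta)/\eta .
$$

Let $\bar u$ be the average of $u$ over $[t,t+\eta+\tau]$. The integrals of $u$ over $[t,t+\eta]$ and $[t+\tau,t+\tau+\eta]$ both equal $\eta\bar u+O(\tau)$. By Lemma VI.1, the transition operators over both intervals equal $I+\eta(\mathcal L+\bar u\cdot D)+O(h^\alpha)$. Hence

$$
T_{G^\circ}(t)=[\mathcal L+\bar u\cdot D,\;X]+O(h^{\alpha/2}). \tag{14}
$$

Recall that $u_p=0$. By (14), $[\mathcal L,X]$ is attainable whenever $X$ is attainable and commutes with $D_k$ for all $k\ne p$. Equations (8) and (9) then show, in order, that $v_p$, $Z$, $Z'$, $F_p$, and $D_p$ are attainable. By Proposition IV.2, so are $v_k$ and $F_k-\gamma_kv_k$, and we may give them a common exponent $\alpha$.

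Apply (14) to $X=v_k$. Subtract the statistic for $F_k-\gamma_kv_k$, padded to the same duration. With $a=\alpha/2$, this gives a statistic $J$ of duration $\tau'\le Ch^a$ and of size polynomial in $1/h$. By (8),

$$
T_J(t)=\bar u_k+s_k^2D_k+O(h^a). \tag{15}
$$

Evaluate $J$ on $m=\lfloor\Delta/\tau'\rfloor$ consecutive windows of the block. Call the results $J_1,\dots,J_m$, and let $\mu_r$ be the average of $u_k$ over window $r$. Define

$$
H_k=\frac1m\operatorname{Re}\sum_rJ_r,\qquad Q_k=\frac2{m^2}\operatorname{Re}\sum_{r<r'}J_rJ_{r'} .
$$

By (10), the conditional means of $J_r$ and $J_rJ_{r'}$ have the forms $\Phi T_J1$ and $\Phi T_J\Phi T_J1$. Every factor is $O(1)$, while $\Phi1=1$ and $D_k1=0$. By (15), these means equal $\mu_r$ and $\mu_r\mu_{r'}$, up to $Ch^a(1+|v|)^q$.

Finally, $m^{-1}\sum_r\mu_r=u_k[b]+O(h^a)$. The diagonal terms omitted from $Q_k$ contribute $m^{-2}\sum_r\mu_r^2=O(h^a)$. This proves the bias bound. $\square$

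### C. Proof of Proposition IV.2

In this proof, $C$ denotes a set of machines. For a vector function $g(\theta)$, let $Y_g=\sum_kg_kD_k$. It commutes with the second-order part of $\mathcal L$, and

$$
[Y_g,\mathcal L]=\sum_k\Big(g_k\partial_k-(\gamma_kg_k+v\cdot\nabla g_k)D_k\Big). \tag{16}
$$

Consequently, if $Y_g,Y_{g'}\in\mathcal A$, then $\mathcal A$ contains their symmetric product

$$
\langle Y_g:Y_{g'}\rangle:=[Y_g,[\mathcal L,Y_{g'}]]=Y_{g\cdot\nabla g'+g'\cdot\nabla g}. \tag{17}
$$

For $\lambda\in\mathbb C^n$ and an integer $r$, write $Y_r(\lambda)=\sum_k\lambda_ke^{ir\theta_k}D_k$. With entrywise products of vectors, (17) gives

$$
\langle Y_r(\lambda):Y_m(\mu)\rangle=i(r+m)\,Y_{r+m}(\lambda\mu). \tag{18}
$$

*Step 1: Constructing the cells.* Consider the linear space $\Lambda=\{\lambda:Y_1(\lambda)\in\mathcal A\}$. It contains the $p$-th coordinate vector, because $e^{i\theta_p}D_p\in\mathcal A$.

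Let $\lambda,\mu,\nu\in\Lambda$. By conjugation, $Y_{-1}(\bar\nu)\in\mathcal A$. Applying (18) twice shows that $\lambda\mu\bar\nu\in\Lambda$.

Take a nonzero $\lambda\in\Lambda$ whose support $C$ is minimal under inclusion. Every element of $\Lambda$ supported in $C$ is a multiple of $\lambda$, since otherwise a linear combination would have smaller support. Applied to $\lambda|\lambda|^2$, this shows that $|\lambda|$ is constant on $C$. Normalize that constant to $1$.

For every $\mu\in\Lambda$, the restriction $\mu1_C=\mu\lambda\bar\lambda$ then lies in $\Lambda$ and is a multiple of $\lambda$. Thus $\Lambda$ is the direct sum of $\mathbb C\lambda$ and its subspace of vectors that vanish on $C$. That subspace is again closed under the triple product.

By induction, $\Lambda$ has a basis of vectors $e^{-i\psi}1_C$ with disjoint supports $C$, for some $\psi\in\mathbb R^n$. Call these supports cells. One of them is $\{p\}$.

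Now use $\theta-\psi$ as the angle coordinates. This replaces $c_{kj}$ by $c_{kj}e^{i(\psi_j-\psi_k)}$ and affects neither the hypotheses nor the conclusion. In these coordinates, $\Lambda$ consists of the vectors that are constant on each cell and zero outside the cells.

*Step 2: Damping is constant on cells.* Fix a cell $C$. By conjugation and (18), $Y_r(1_C)\in\mathcal A$ for $r\in\{-1,1,2\}$. For these $r$, (16) shows that $\mathcal A$ contains

$$
E_r=\sum_{k\in C}e^{ir\theta_k}\big(\partial_k-(\gamma_k+irv_k)D_k\big).
$$

Computing one coordinate at a time gives

$$
[E_r,E_m]=i(m-r)\sum_{k\in C}e^{i(r+m)\theta_k}\big(\partial_k-i(r+m)v_kD_k\big).
$$

In particular, with $\partial_C=\sum_{k\in C}\partial_k$,

$$
[E_2,E_{-1}]=-3i\big(E_1+Y_1(\gamma1_C)\big),\qquad [E_1,E_{-1}]=-2i\,\partial_C .
$$

The first identity gives $\gamma1_C\in\Lambda$, so $\gamma$ is constant on $C$. The second gives $\partial_C\in\mathcal A$.

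*Step 3: The cells form a coherent pattern.* We have $[\partial_C,\mathcal L]=Y_{\partial_CF}$ and $[\partial_C,Y_{\partial_CF}]=Y_{\partial_C^2F}$. Hence $Y_g\in\mathcal A$ for $g=\partial_CF+i\partial_C^2F$. By (1),

$$
\begin{aligned}
g_k&=\sum_{j\in C}\bar c_{kj}e^{i(\theta_k-\theta_j)},&&k\notin C,\\
g_j&=-\sum_{k\notin C}c_{jk}e^{i(\theta_k-\theta_j)},&&j\in C.
\end{aligned}\tag{19}
$$

Take the symmetric product of $Y_g$ with $Y_1(1_C)$. For $j\in C$, its $j$-th component is $ie^{i\theta_j}g_j-ie^{i\theta_j}g_j=0$. For $k\notin C$, its $k$-th component is

$$
\sum_{j\in C}e^{i\theta_j}\partial_jg_k=-ie^{i\theta_k}\sum_{j\in C}\bar c_{kj}.
$$

So $\Lambda$ contains the vector that equals $\sum_{j\in C}\bar c_{kj}$ at $k\notin C$ and vanishes on $C$. This vector is therefore constant on each cell and zero outside the cells, which is condition (5).

The cells thus form a coherent pattern rooted at $p$. By (A2), they are singletons. By (5), every neighbor of a singleton cell lies in a cell. Connectivity then shows that every machine is a cell.

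*Step 4: Recovering the angles.* Suppose that $e^{\pm i\theta_j}\in\mathcal A$, as is the case for $j=p$. Then $v_j\in\mathcal A$ by (8). For a neighbor $k$ of $j$, take $g$ from (19) with $C=\{k\}$. Then

$$
[Y_g,v_j]=\bar c_{jk}e^{i(\theta_j-\theta_k)}\in\mathcal A.
$$

Since $c_{jk}\neq0$, we obtain $e^{\pm i\theta_k}\in\mathcal A$. Induction along paths from $p$ completes the proof. $\square$

### D. Proof of Proposition IV.3

1) Compare the constant inputs $u_k=U_0/2$ and $u_k=U_0/2+w$, where $w=N^{-1/2}\min(U_0/2,\ s_k/\sqrt\Delta)$. By Girsanov's theorem, the relative entropy between the two trajectory laws is $w^2N\Delta/(2s_k^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two powers differ by at least $U_0w$. Under one of the inputs, any estimator therefore has error at least $U_0w/2$ with probability at least $1/4$.

2) This is the argument of [3]. For any small $w>0$, compare the inputs $u_j=\operatorname{Re}(wG_k(i\omega)e^{i\omega t})$ and $u_k=\operatorname{Re}(wG_j(i\omega)e^{i\omega t})$. Start each on its periodic noise-free solution. The mean outputs agree. By superposition, the random part of the output does not depend on the input or the initial state.

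3) Let $\theta$ be the given trajectory, and set $\widetilde\theta_p=\theta_p$. Let the other $\widetilde\theta_k$ solve their unforced equations from the same initial data. Then $\widetilde\theta$ solves (1) with the single input $\widetilde u_p=F_p(\theta)-F_p(\widetilde\theta)$. Damping keeps all speeds bounded. Differentiating (1) repeatedly then bounds every derivative of $\widetilde u_p$, uniformly over the blocks.

4) Permuting the state, the input, and the Brownian motions maps solutions of (1) to solutions and leaves $\theta_p$ unchanged. $\square$

**Lemma VI.1.** *Let $\mathcal L_\tau=\mathcal L+u(\tau)\cdot D$, where $u$ is deterministic and $|u_k|\le U_0$. For $0\le t'-t\le\Delta$, we have $\Phi_{t,t'}=O(1)$. Moreover, for every integer $a\ge1$,*

$$
\Phi_{t,t'}=I+\sum_{r=1}^{a-1}\int_{t<\tau_1<\dots<\tau_r<t'}\mathcal L_{\tau_1}\cdots\mathcal L_{\tau_r}\,d\tau+O\big((t'-t)^a\big).
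$$

*Proof.* The noise is additive, and every state derivative of the drift of order at least one is bounded. By the variational equations and Grönwall's inequality, each derivative of $x(t')$ with respect to $x(t)$ is bounded by a deterministic constant. Variation of constants gives

$$
\mathbb E\big[(1+|v(t')|)^q\mid x(t)\big]\le C_q(1+|v(t)|)^q.
$$

Differentiating under the expectation now yields $\|\Phi_{t,t'}g\|_{r,q}\le C_{r,q}\|g\|_{r,q}$.

By Itô's formula, $\Phi_{t,t'}=I+\int_t^{t'}\Phi_{t,\tau}\mathcal L_\tau\,d\tau$. Iterate this identity $a$ times. The remainder is the integral of an $O(1)$ operator over a simplex of volume $(t'-t)^a/a!$. $\square$

## References

[1] R. Anguluri, L. Sankar, and O. Kosut, "Group LASSO approach for estimation and source localization of forced oscillations," manuscript. Expanded version: "Localization and estimation of unknown forced inputs: A group LASSO approach," arXiv:2201.07907.

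[2] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Autom. Control*, 1969.

[3] K. Sun, "Identifiability limits of forced oscillation sources in power systems," arXiv:2610.00356.

[4] L. Chen, Y. Min, and W. Hu, "An energy-based method for location of power system oscillation source," *IEEE Trans. Power Syst.*, 2013.

[5] R. Delabays, A. Y. Lokhov, M. Tyloo, and M. Vuffray, "Locating the source of forced oscillations in transmission power grids," *PRX Energy*, 2023.

[6] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Autom. Control*, 1969.

[7] R. M. Hirschorn, "Invertibility of multivariable nonlinear control systems," *IEEE Trans. Autom. Control*, 1979.

[8] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, 2013.

[9] D. Kahl, A. Weber, and M. Kschischo, "Sparse error localization in complex dynamic networks," arXiv:2006.04694.

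[10] A. Martinelli, "Nonlinear unknown input observability: The general analytic solution," arXiv:1704.03252.

[11] T. Liimatainen and Y.-H. Lin, "Uniqueness results and gauge breaking for inverse source problems of semilinear elliptic equations," arXiv:2204.11774.

[12] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," arXiv:1606.08741.

[13] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, 2009; arXiv:0708.3412.

[14] M. Hazewinkel and S. I. Marcus, "On Lie algebras and finite dimensional filtering," *Stochastics*, 1982.

[15] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, 1997.

[16] M. T. Schaub *et al.*, "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, 2016.

[17] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Ch. 2. Cambridge University Press, 2019.
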